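# The Value of a Candidate Pool for Covariate Balance in High-Dimensional Pairwise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that measures $n$ outcomes can often screen many more candidates. We determine what this freedom is worth when there are $Kn$ candidates with independent uniform covariates in $[0,1]^d$. Each arm's regression is an intercept plus main and pair effects, with a pooled Sobolev budget of smoothness $0<s\le1$. For Gaussian noise, $K\ge2$, large even $n$, and $d\ge C\log n\log K$, the minimax excess of the scaled mean squared error for the population average treatment effect has order

$$\min\Big\{1,\Big(\frac{d^2}{n\log K}\Big)^{s}\Big\}.$$

The lower bound covers all outcome-adaptive recruitment and assignment rules and all estimators. The difference in means attains the rate under one sequential design that uses neither outcomes nor $s$. When $d=o(n/\log n)$, the excess vanishes exactly when $d^2=o(n\log K)$, for arbitrary $K\ge2$. No pool gives an excess of smaller order than $\min\{1,(d/n)^{2s}+n^{-s}\}$. Randomized orthogonal arrays attain this floor when $n$ is a power of two and $K\ge n^d$.

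## 1 Introduction

This paper identifies how the limits of covariate balance change when the experimenter chooses whom to enroll. Its starting point is the source paper [S]. That paper assigns treatment to $n$ given units with independent uniform covariates, and it assumes an outcome regression made of smooth main and pair effects. For $0<s\le1$, it shows that the minimax excess variance of the Horvitz–Thompson estimator has order $\min\{1,(d^2/n)^s\}$. Efficiency therefore requires $d=o(\sqrt n)$.

Classical design theory gives a very different answer. An experimenter who sets the covariates can use an orthogonal array, which balances all two-way tables for a number of factors proportional to $n$. Many experiments lie between these two cases. Covariates cannot be set, but they are recorded for a pool of $N=Kn$ candidates, of whom only $n$ can be treated and measured. We ask how much of the distance from $\sqrt n$ to $n$ such a pool can cover.

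For $K\ge2$, large even $n$, and $d\ge C\log n\log K$, the answer is that the pool replaces $n$ by $n\log K$ in the rate of [S]. Theorem 1 proves this for the Gaussian-noise minimax risk over all strategies. For $s<1$ and $d=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, it holds for every $2\le K\le e^{cd}$. Three consequences follow.

* A polynomial pool moves the dimension frontier only to $\sqrt{n\log n}$. Adapting recruitment to observed outcomes or changing the estimator cannot move it further.
* For $d=\lfloor n^\alpha\rfloor$ with $1/2\le\alpha<1$, efficiency is possible exactly when $\log K/n^{2\alpha-1}\to\infty$.
* Orthogonal arrays lie beyond this law. For $d=\lfloor n^\alpha\rfloor$, a pool with $K=e^{cd}$ still leaves an excess of order at least $(d/n)^s$. A pool with $K=n^d$ gives $(d/n)^{2s}+n^{-s}$ when $n$ is a power of two (Theorem 3).

A counting argument suggests the law. Balance at resolution $1/L$ involves about $d^2L^2$ coefficients, and the choice of a sample carries about $n\log K$ bits. The difficulty is to spend those bits. Choosing one of $K$ candidates produces a density bounded by $K$, and the pair marginals of such a density cannot be adjusted separately. For example, $d$ variables cannot all have pairwise correlation below $-1/(d-1)$.

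Our main tool, Proposition 1, gives conditions under which all one- and two-coordinate marginals can be prescribed exactly within this density bound. The design uses it to cancel the current imbalance in mean, so that the remaining imbalance is a martingale. The converse shows that no reweighted subsample balances a suitable family of pair features, and then applies a Gaussian prior.

Sections 2–6 give related work, the setup, the results, the procedure, and a discussion. The appendices prove the marginal construction, the imbalance bounds, the converse, and the main results, in that order.

## 2 Related work

The closest results are [S] and Cytrynbaum [2026]. Cytrynbaum introduced the minimax study of excess variance. Using the Gram–Schmidt walk design of Harshaw et al. [2024], he reached $d=o(\sqrt n)$ in pairwise models up to logarithms. The paper [S] removed the logarithm under uniform sampling and proved the matching lower bound. Both fix the sample and the estimator. We take from [S] the function class, the reflection and common shift, and the idea of protecting a shrinking set of low frequencies. Sudijono et al. [2026] optimize design and estimator jointly for bounded finite-population outcomes.

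Selection for balance has a long history. It includes balanced sampling [Deville and Tillé, 2004], survey experiments [Tian et al., 2026], and subdata selection for linear regression [Wang et al., 2019, 2021]. Online thinning [Dwivedi et al., 2019] applies the power of several choices [Azar et al., 1999] to discrepancy, and Bansal and Jiang [2025] extract quadrature points from a quadratic pool. For Sobolev classes in fixed dimension, independent points with suitable weights can already attain optimal rates [Krieg et al., 2022]. Our question concerns the joint dependence on pool size and growing dimension.

The quantity $n\log(N/n)$ is familiar from compressed sensing. For independent Gaussian features, successive best-of-$K$ selection achieves the corresponding rate in sparse regression codes [Venkataramanan et al., 2014]. Pair features are strongly dependent. For products of independent sub-Gaussian coordinates, Fengler and Jung [2019] prove a restricted isometry property with a squared logarithm. Our converse needs a one-sided bound with a single logarithm and a growing number of features per coordinate.

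Several proof devices are borrowed. Imaginary Riesz products go back to Salem and Zygmund [1947], and Blei [1977] used them with an iterated error correction. The random rounding net follows Livshyts [2021]. The upper bound in Theorem 3 uses the randomized orthogonal arrays of Owen [1992]. Its lower bound uses the rank argument of Rao [1947] and Welch [1974].

## 3 Setup and assumptions

Throughout, $n\ge4$ is even, $K,d\ge2$ are integers, $N=Kn$, and $0<s\le1$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for Euclidean and Hilbert norms.

### 3.1 Candidates and outcomes

**Assumption 1 (Uniform pool).** The triples $(X_i,Y_i(0),Y_i(1))$, $i\le N$, are independent and identically distributed, and $X_i$ is uniform on $[0,1]^d$.

For $g$ on $[0,1]^p$, let $N_{p,s}(g)^2$ be the infimum of $\int(1+|\omega|^2/p)^s|\widehat G(\omega)|^2d\omega$ over extensions $G\in L^1\cap L^2(\mathbb R^p)$. Here $\widehat G$ is the unitary Fourier transform in angular frequency.

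**Definition 1 (Pooled Sobolev class of [S]).** Let $m=\sum_jg_j(x_j)+\sum_{j<l}g_{jl}(x_j,x_l)$, where each component integrates to zero in each of its arguments. Put

$$\|m\|_s^2=\sum_jN_{1,s}(g_j)^2+\sum_{j<l}N_{2,s}(g_{jl})^2.$$

The class $\mathcal H_{d,s}$ consists of these functions with $\|m\|_s\le1$.

**Assumption 2 (Pairwise regressions).** For $a\in\{0,1\}$, the outcome $Y(a)$ is square integrable and $E[Y(a)\mid X]=\mu_a+m_a(X)$, with $\mu_a\in\mathbb R$ and $m_a\in\mathcal H_{d,s}$.

The target is the population effect $\theta=\mu_1-\mu_0$. Each arm must therefore represent the population, and it is not enough for the arms to resemble each other. In the *Gaussian model*, the residuals $Y_i(a)-\mu_a-m_a(X_i)$ are independent standard normal variables, independent of the covariates.

### 3.2 Strategies and excess risk

A *strategy* sees all $N$ covariate vectors and may randomize. In each of $n$ rounds it enrolls a new candidate, chooses an arm, and observes the outcome. These choices may depend on earlier outcomes. It then reports any measurable estimator $\widehat\theta$.

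**Definition 2 (Minimax excess).** In the Gaussian model,

$$R_s(n,K,d)=\inf_{\text{strategies}}\ \sup_{\mu_0,\mu_1,m_0,m_1}\ nE(\widehat\theta-\theta)^2-4 .$$

The benchmark $4$ is the minimax scaled risk when $m_0$ and $m_1$ are known.

### 3.3 The reflected spectrum

On the torus $[0,1)^d$, define $\operatorname{fold}(w)_j=2\min\{w_j,1-w_j\}$ and $e_\omega(w)=e^{2\pi i\omega\cdot w}$. The following statement is contained in [S, Lemma 3], after rescaling the period.

**Lemma 1 (Reflection budget).** If $m\in\mathcal H_{d,s}$ and $F=m\circ\operatorname{fold}$, then $\widehat F$ is supported on frequencies with one or two nonzero coordinates, and

$$\sum_\omega\|\omega\|_\infty^{2s}|\widehat F(\omega)|^2\le1 .$$

## 4 Main results

**Theorem 1 (Pool-size law).** There are absolute constants $c,C,C_0,n_0$ with the following property. Let $n\ge n_0$ and $d\ge C_0\log N$, and put

$$a_s=\min\Big\{1,\Big(\frac{d^2}{n\log K}\Big)^s\Big\}.$$

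Then $R_s(n,K,d)\ge c\,a_s$. Moreover, $R_s(n,K,d)\le C\,a_s$ if either

1. $d\ge\log n\log K$, or
2. $s<1$ and $d\le n/(\log n)^{\max\{2,\,1/(1-s)\}}$.

### 4.1 Attainment by one design

The upper bound needs neither Gaussian noise nor knowledge of $s$.

**Theorem 2 (Simultaneous attainment).** Let $d\ge\log n$ and $k=\min\{\lfloor\log_2K\rfloor,d\}$. Under Assumptions 1 and 2, Algorithm 1 makes the difference in means $\widehat\theta$ unbiased for $\theta$. For every $0<s\le1$,

$$n\operatorname{Var}\widehat\theta-2\sum_{a=0}^1E\operatorname{Var}(Y(a)\mid X)\le C\min\Big\{1,\ \Big(\frac{d^2}{nk}\Big)^s+\Big(\frac{d\log n}{n}\Big)^{\min\{2s,1\}}\Big\}.$$

### 4.2 The orthogonal-array floor

**Theorem 3 (Unlimited pools).** Let $n\ge n_0$ and $b_s=\min\{1,(d/n)^{2s}+n^{-s}\}$. Then $R_s(n,K,d)\ge c\,b_s$ for all $K,d\ge2$. If $n$ is a power of two and $K\ge n^d$, then also $R_s(n,K,d)\le C\,b_s$.

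### 4.3 The dimension frontier

**Corollary 1 (Vanishing excess).** Fix $0<s\le1$, and let $d,K\ge2$ vary arbitrarily with even $n\to\infty$. If $R_s\to0$, then $d=o(n)$ and $d^2=o(n\log K)$. If $d=o(n/\log n)$, then

$$R_s(n,K,d)\to0\iff d^2=o(n\log K).$$

## 5 A smoothness-independent recruitment procedure

The procedure works with cell labels in $\mathbb Z_n^d$. Densities and means on $\mathbb Z_n$ refer to the uniform probability.

An *array* is a family of real functions $h_l$ on $\mathbb Z_n$ and $h_{jl}$ on $\mathbb Z_n^2$, for $j\ne l$. Each has mean zero in each argument, and $h_{jl}(u,v)=h_{lj}(v,u)$. The array of a density $p$ is defined by writing its one- and two-coordinate marginals as

$$1+h_l(v),\qquad 1+h_j(u)+h_l(v)+h_{jl}(u,v).$$

Let $\mathcal I=\{0\}\cup([d]\times\mathbb Z_n)$, with unit mass at $0$ and uniform probability on each block $\{l\}\times\mathbb Z_n$. We identify an array with the symmetric kernel on $\mathcal I$ that has zero diagonal blocks and entries

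$$H(0,(l,v))=h_l(v),\qquad H((j,u),(l,v))=h_{jl}(u,v).$$

It acts as an operator on $L^2(\mathcal I)$. With $\eta=\sqrt{k/d}$, define

$$\|H\|_*=\max\Big\{\|H\|_{\rm op},\ \ \eta^{-1}\max_{\alpha\ne0}|H(\alpha,\cdot)|,\ \ \eta^{-1}\max_{\alpha,\beta}|H(\alpha,\beta)|\Big\},\qquad\delta=\frac1{1600}.$$

**Proposition 1 (Prescribed pair marginals).** Let $k$ be an integer with $1\le k\le d$ and $2^k\le K$.

1. Every array with $\|H\|_*\le2\delta$ is the array of a density $p$ with $0\le p\le2^k$.
2. If $\|H\|_*\le\delta$, there is a randomized rule that picks one of $K$ independent uniform points of $\mathbb Z_n^d$ so that the law of the chosen point has array $H$.

The row condition permits a squared Hilbert–Schmidt norm of order $d\eta^2=k$. This is the source of the factor $\log K$.

For $x\in\mathbb Z_n^d$, let $V(x)$ be the array of the point mass at $x$. The array of any law is then the mean of $V$. Let $P_L$ be the orthogonal projection on $L^2(\mathcal I)$ that keeps the coordinate $0$ and the frequencies $\pm1,\dots,\pm L$ in each block. Put $\Pi_LH=P_LHP_L$, so that $\Pi_0H=0$. For a large absolute constant $A$, define

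$$T=n/2,\qquad r_L=A\big(d^2L^2/k+dL\log n\big),\qquad L(r)=\max\{L\in\mathbb Z_{\ge0}:r_L\le r\}.$$

Note that $2L(r)<n$ for $r\le T$.

> **Algorithm 1 (Countdown recruitment).** Take $k=\min\{\lfloor\log_2K\rfloor,d\}$.
>
> 1. Split the pool by index into two halves, each made of $T$ batches of $K$ candidates. A fair coin decides which half supplies the treated arm. Run steps 2–4 independently in each half.
> 2. Draw a uniform shift $\Theta\in[0,1)^d$. Replace each $X_{ij}$ by $X_{ij}/2$ or $1-X_{ij}/2$, using independent fair coins. Add $\Theta$ modulo one to obtain $W_i$, and give candidate $i$ the label $\lfloor nW_i\rfloor$.
> 3. At step $t=1,\dots,T$, let $\xi_1,\dots,\xi_{t-1}$ be the labels already enrolled. Put
> $$r=T-t+1,\qquad S_{t-1}=\sum_{i<t}V(\xi_i),\qquad H_t=-\Pi_{L(r)}S_{t-1}/r.$$
> If $\|H_t\|_*>\delta$, declare a *failure* and use $H_t=0$ at this and all later steps.
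> 4. Enroll one candidate from batch $t$ by applying Proposition 1(2) to the labels, with array $H_t$.

Each step aims to remove an equal share of the low-frequency imbalance over the remaining steps. As time runs out, fewer frequencies are protected.

## 6 Discussion and extensions

### 6.1 Screening versus measurement

In the range of Theorem 1 and below saturation, squaring $K$ changes the rate expression as much as doubling $n$. Screening can therefore replace outcome measurements in controlling the excess, but at an exponential price. Outcome-adaptive recruitment, weighting, and regression adjustment improve the worst-case excess by at most a constant factor.

The attaining design can accept or reject each candidate on arrival. The construction in Appendix A is explicit, and its expected number of exact real-arithmetic operations is polynomial in $N$ and $d$.

### 6.2 Limitations and future work

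The covariate law is known and uniform, as in [S]. Treatment is fair among enrolled units, but enrollment probabilities given the pool need not be equal. Unbiasedness is thus a statement about repeated sampling of the pool.

Theorem 1 does not cover $d<C_0\log N$. In particular, it does not describe the passage from $K=e^{cd}$ to $K=n^d$. When both of its side conditions fail, the upper bound of Theorem 2 can exceed the lower bound by a logarithmic factor. Smoothness $s>1$ and higher-order interactions are not treated.

# Appendices

## A Densities with prescribed pair marginals

*Proof of Proposition 1.* Put $\varepsilon=1/200$. In steps 1–4, let $H$ be any array with $\|H\|_*\le\varepsilon$. In steps 1–3, fix $J\subset[d]$, let $x_J$ be uniform, and let $\alpha=(l,v)$ range over indices with $l\notin J$.

1. *Bounded conditional tilts.* For $j\in J$, define

$$a_{j\alpha}(u)=\frac{H((j,u),\alpha)}{\varepsilon\eta},\qquad\sigma_{j\alpha}^2=Ea_{j\alpha}^2,\qquad\zeta_{j\alpha}=\sigma_{j\alpha}^2-a_{j\alpha}^2+i\,a_{j\alpha}.$$

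Then $|a_{j\alpha}(u)|\le1$, $\sum_j\sigma_{j\alpha}^2\le1$, $E\zeta_{j\alpha}=0$, and $E|\zeta_{j\alpha}|^2\le2\sigma_{j\alpha}^2$. Dropping subscripts,

$$|1+\zeta|^2=(1+\sigma^2)^2-a^2(1+2\sigma^2-a^2)\le(1+\sigma^2)^2 .$$

Hence the function

$$F_\alpha(x_J)=\varepsilon\eta\operatorname{Im}\prod_{j\in J}\big(1+\zeta_{j\alpha}(x_j)\big)$$

is bounded by $e\varepsilon\eta$ and has mean zero. It also satisfies $E[F_\alpha\mid x_j=u]=h_{jl}(u,v)$. Set

$$f_{(l,v)}=h_l(v)+F_{(l,v)}-\frac1n\sum_{v'}F_{(l,v')}.$$

For every $x_J$ we have $|f_\alpha(x_J)|\le7\varepsilon\eta$ and $\sum_vf_{(l,v)}(x_J)=0$. Moreover,

$$Ef_{(l,v)}=h_l(v),\qquad E[f_{(l,v)}\mid x_j=u]=h_l(v)+h_{jl}(u,v).\tag{1}$$

2. *The Gram kernel.* Let $G(\alpha,\beta)=Ef_\alpha f_\beta$. We claim that $\|G\|_{\rm op}\le24\varepsilon^2$.

View $a_\alpha=(a_{j\alpha})_j$ and $\zeta_\alpha=(\zeta_{j\alpha})_j$ as vectors in $L^2(J\times\mathbb Z_n)$, so that $|\zeta_\alpha|^2\le2$. In the expansion of $F_\alpha$, terms belonging to different subsets of $J$ are orthogonal. For a real unit vector $\varphi$, this gives

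$$E\Big(\int\varphi(\alpha)F_\alpha\,d\alpha\Big)^2\le(\varepsilon\eta)^2\sum_{\nu\ge1}\frac1{\nu!}\Big|\int\varphi(\alpha)\operatorname{Im}\zeta_\alpha^{\otimes\nu}\,d\alpha\Big|^2 .$$

Telescoping shows that

$$\operatorname{Im}\zeta_\alpha^{\otimes\nu}=\sum_{q=1}^\nu\zeta_\alpha^{\otimes(q-1)}\otimes a_\alpha\otimes\bar\zeta_\alpha^{\otimes(\nu-q)}.$$

The map $\varphi\mapsto\int\varphi(\alpha)a_\alpha\,d\alpha$ has norm at most $1/\eta$. For any Hilbert-space vectors $z_\alpha$, expansion in an orthonormal basis therefore gives

$$\Big|\int\varphi(\alpha)\,a_\alpha\otimes z_\alpha\,d\alpha\Big|\le\eta^{-1}\max_\alpha|z_\alpha|.$$

The second moment above is thus at most $\varepsilon^2\sum_\nu\nu^22^{\nu-1}/\nu!=3e^2\varepsilon^2$. Centering in $v$ replaces $\varphi$ by an orthogonal projection of itself. The constant terms $h_l(v)$ add at most $\varepsilon^2$. This proves the claim.

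Cauchy–Schwarz now gives

$$|G(\alpha,\beta)|\le49\varepsilon^2\eta^2,\qquad|G(\alpha,\cdot)|\le\|G\|_{\rm op}^{1/2}G(\alpha,\alpha)^{1/2}\le35\varepsilon^2\eta.\tag{2}$$

3. *A bounded density.* Partition $[d]$ into $k$ groups $\Gamma$, each of size at most $2d/k$. Define

$$p_J(x)=\prod_\Gamma\Big(1+\tfrac12\operatorname{Im}\prod_{l\in\Gamma\setminus J}\big(1+2i\,f_{(l,x_l)}(x_J)\big)\Big).$$

Each inner product has modulus at most $\exp(2\cdot\frac{2d}k\cdot49\varepsilon^2\eta^2)=e^{196\varepsilon^2}\le2$. Each group factor therefore lies in $[0,2]$, and $0\le p_J\le2^k$.

A group factor equals $1+\sum_lf_{(l,x_l)}$ plus multiples of products over at least three distinct coordinates. Given $x_J$, it is a density on its own coordinates, with no pair interaction. Thus $p_J$ is a density under which $x_J$ is uniform and the groups are conditionally independent.

By (1), the array of $p_J$ is $H^J+G^J$. Here $H^J$ keeps $h_l$ for $l\notin J$, keeps $h_{jl}$ when exactly one index lies in $J$, and is zero otherwise. The kernel $G^J$ is $G$ with its within-group blocks removed. It is a difference of two positive operators, each of norm at most $\|G\|_{\rm op}$. By (2) and $\eta\le1$, we get $\|G^J\|_*\le49\varepsilon^2$.

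4. *Averaging over $J$.* Identify $[d]$ with distinct nonzero vectors in a binary vector space of size at most $2d$. Let $J$ be the set on which a uniformly random linear form equals one. Each index avoids $J$ with probability $1/2$, and each pair is separated with probability $1/2$. The density $p^H=E_Jp_J$ therefore has array

$$H/2+Q(H),\qquad\|Q(H)\|_*\le49\varepsilon^2\le\varepsilon/4 .$$

5. *Removing the error.* Now let $\|H\|_*\le2\delta=\varepsilon/4$. Put $H^{(1)}=4H$ and $H^{(\nu+1)}=-4Q(H^{(\nu)})$. All these arrays have norm at most $\varepsilon$. The mixture $p=\sum_{\nu\ge1}2^{-\nu}p^{H^{(\nu)}}$ is bounded by $2^k$, and its array is

$$\sum_{\nu\ge1}\big(2^{-\nu-1}H^{(\nu)}-2^{-\nu-2}H^{(\nu+1)}\big)=H .$$

This proves the first assertion.

6. *Selection.* Let $\pi_K=1-(1-2^{-k})^{K-1}$, which is at least $1/2$ because $K\ge2^k\ge2$. For $\|H\|_*\le\delta$, take $p$ with array $H/\pi_K$. Examine the first $K-1$ points in turn, and accept a point $x$ with probability $2^{-k}p(x)$. Choose the first accepted point, or the last point if none is accepted. The chosen point has density $\pi_Kp+1-\pi_K$, whose array is $H$. ∎

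In an implementation, one draws the geometric index $\nu$ and the set $J$ first and applies rejection to that component. Every entry of $G$ is computed from products of one-dimensional averages, so each evaluation of $Q$ takes polynomial time.

## B Spectral and recruitment bounds

We use Freedman's inequality in the matrix form of Tropp [2011]. Consider a self-adjoint martingale of dimension $q$ that starts at zero. Suppose that its increments have norm at most $b$ and that its predictable quadratic variation has norm at most $v$. Then its norm ever reaches $x$ with probability at most

$$2q\exp\big(-x^2/(2v+2bx/3)\big).$$

**Lemma 2 (Vector martingales).** Let $M_t=\sum_{i\le t}\Delta_i$ be a martingale in a real Hilbert space. Suppose that

$$|\Delta_i|\le b,\qquad\sum_iE_{i-1}|\Delta_i|^2\le a^2,\qquad E_{i-1}\langle\varphi,\Delta_i\rangle^2\le\sigma_i^2|\varphi|^2\quad\text{for all }\varphi,$$

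with constants satisfying $\sum_i\sigma_i^2\le\sigma^2$. For $u\ge1$,

$$P\big(\max_t|M_t|>C(a+\sigma\sqrt u+bu)\big)\le4e^{-u}.$$

*Proof.* Stop when $|M_t|$ first exceeds a level $R$, and write

$$|M_t|^2=\sum_{i\le t}|\Delta_i|^2+2\sum_{i\le t}\langle M_{i-1},\Delta_i\rangle.$$

After compensation, the first sum has increments at most $b^2$ and variation at most $a^2b^2$. The second sum has increments at most $Rb$ and variation at most $R^2\sigma^2$. Outside an event of probability $4e^{-u}$, Freedman's inequality bounds the right side by

$$a^2+C(ab\sqrt u+b^2u)+CR(\sigma\sqrt u+bu).$$

This is less than $R^2$ when $R$ is a large multiple of $a+\sigma\sqrt u+bu$. ∎

**Lemma 3 (Frequency imbalance).** Let $d\ge\log n$, and let $W_{(1)},\dots,W_{(T)}$ be the transformed covariates enrolled in one arm. If $\omega\in\mathbb Z^d$ has one or two nonzero coordinates, then

$$E\Big|\sum_te_\omega(W_{(t)})\Big|^2\le C\min\Big\{n,\ \frac{d^2\|\omega\|_\infty^2}{k}+d\|\omega\|_\infty\log n\Big\}.$$

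*Proof.*

1. *The martingale identity.* The arrays $\Delta_t=V(\xi_t)-H_t$ are martingale differences, whether or not a failure occurs. For $t<T$, put

$$M_t^L=\sum_{i\le t}\frac{\Pi_L\Delta_i}{T-i}.$$

Suppose that $L\ge1$, $T-t+1\ge r_L$, and no failure occurs through step $t$. Then $\Pi_LS_t=\frac{T-t}{T-t+1}\Pi_LS_{t-1}+\Pi_L\Delta_t$, and induction gives

$$\Pi_LS_t=(T-t)M_t^L.\tag{3}$$

A first failure at step $t$ therefore requires $\|M_{t-1}^L\|_*>\delta$, where $r=T-t+1$ and $L=L(r)\ge1$. We bound the probability of this event. The weights in $M=M_{t-1}^L$ are at most $1/r$, and their squares sum to at most $2/r$. Also $dL\le r\le n$.

2. *Conditional moments.* The array $\Pi_LV(x)$ is $y\otimes y$ with its diagonal blocks removed, where

$$y(0)=1,\qquad y(l,v)=D_L(v-x_l),\qquad D_L(v)=\sum_{0<|a|\le L}e^{2\pi iav/n}.$$

We have $\max|D_L|\le2L$, the mean of $D_L^2$ is $2L$, and $|y|^2\le3dL$.

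Since $\|H_i\|_*\le\delta$, the conditional one- and two-coordinate densities of $\xi_i$ are at most $2$. The diagonal blocks of $E_{i-1}\,y\otimes y$ thus have norm at most $2$, and the remaining part is $\Pi_LH_i$. Hence

$$E_{i-1}\,y\otimes y\preceq3I.\tag{4}$$

3. *Operator norm.* Removing diagonal blocks increases an operator norm by at most a factor of two. Before this removal, the martingale acts on a space of dimension at most $3dL$. Its increments are at most $3dL/r$, and (4) bounds its variation by $18dL/r$. Therefore

$$P(\|M\|_{\rm op}>\delta)\le6dL\,e^{-cr/(dL)}\le6n^{1-cA}.$$

4. *Entries.* An entry of $M$ has increments at most $8L^2/r$ and variation at most $16L^2/r$. Its modulus exceeds $\delta\eta$ with probability at most

$$2e^{-c\eta^2r/L^2}\le2e^{-cAd}\le2n^{-cA}.$$

5. *Rows.* Row $(l,v)$ of $\Pi_LV(x)$ is $D_L(v-x_l)$ times $y$ with block $l$ removed. By step 2, Lemma 2 applies with

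$$a^2=\frac{24dL^2}{r},\qquad\sigma^2=\frac{24L^2}{r},\qquad b=\frac{4L\sqrt{3dL}}{r}.$$

Take $u=10\log n\le10d$. Since $r\ge AdL^2/\eta^2$, we have $a+\sigma\sqrt u\le C\eta/\sqrt A$. The arithmetic–geometric mean inequality gives $r\ge2AdL^{3/2}\sqrt{\log n}/\eta$, so $bu\le C\eta/A$. For large $A$, the row norm exceeds $\delta\eta$ with probability at most $4n^{-10}$.

There are at most $n^2$ rows to check, $4n^4$ entries, and $n$ steps. For large $A$, the probability of any failure is at most $n^{-2}$.

6. *Characters of the labels.* Suppose that no nonzero coordinate of $\omega$ is divisible by $n$. Let $L\le\|\omega\|_\infty$ be the largest modulus of its coordinates after reduction to $(-n/2,n/2]$. There is a linear functional $\ell$, a Fourier coefficient of the array, with $\ell(V(x))=e_\omega(x/n)$. It is unchanged by $\Pi_{L(r)}$ when $r\ge r_L$, and it vanishes on the range of $\Pi_{L(r)}$ otherwise.

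Let $r_*$ be the number of steps with $r<r_L$, so that $1\le r_*\le\min\{T,r_L\}$. If no failure occurs, (3) gives

$$\sum_te_\omega(\xi_t/n)=\sum_{i\le T-r_*}\frac{r_*}{T-i}\,\ell(\Delta_i)+\sum_{i>T-r_*}\ell(\Delta_i).$$

The right side is a martingale sum with $E|\ell(\Delta_i)|^2\le1$, so its second moment is at most $3r_*$. The failure event contributes at most $T^2n^{-2}\le1$ to the second moment of the left side. Hence

$$E\Big|\sum_te_\omega(\xi_t/n)\Big|^2\le4\min\{n,r_{\|\omega\|_\infty}\}.\tag{5}$$

7. *Positions within cells.* Write $W_{(t)}=(\xi_t+u_t)/n$. Selection uses only labels, so the $u_t$ are independent, uniform, and independent of the labels. With $\lambda=Ee_\omega(u_1/n)$,

$$E\Big|\sum_te_\omega(W_{(t)})\Big|^2=|\lambda|^2E\Big|\sum_te_\omega(\xi_t/n)\Big|^2+T(1-|\lambda|^2).$$

If a nonzero coordinate of $\omega$ is divisible by $n$, then $\lambda=0$. Otherwise (5) applies. In both cases $1-|\lambda|^2\le\min\{1,C\|\omega\|_\infty^2/n^2\}$. Since $d^2/k\ge1$, the lemma follows. ∎

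## C A converse for all strategies

### C.1 Reduction to weighted subsamples

Let $\mathcal W$ be the set of $w\in\mathbb R^N$ that have at most $n$ nonzero entries and satisfy $\sum_iw_i=1$ and $|w|^2\le4/n$.

**Lemma 4 (Gaussian-prior reduction).** Let $1\le L\le n$. Let $g$ be a mean-zero Gaussian element, independent of the pool, of a finite-dimensional space of functions of the form in Definition 1. Assume the following.

* We always have $\|g\|_s^2\le C_1L^{2s}\|g\|_{L^2}^2$.
* The covariance operator of $g$ on $L^2$ has trace at most $1$ and norm at most $1/n$.
* With probability at least $1/2$, the pool satisfies $E_g(\sum_iw_ig(X_i))^2\ge c_1/n$ for all $w\in\mathcal W$.

Then $R_s(n,K,d)\ge c'L^{-2s}$ for $n\ge n'$, where $c'>0$ and $n'$ depend only on $c_1$ and $C_1$.

*Proof.*

1. *The posterior.* Put $\gamma^2=1/(4C_1L^{2s})$. Let $m_0,m_1$ be copies of $\gamma g$, and let $\mu_0,\mu_1$ be $N(0,n^4)$, all independent. The factors of the likelihood that describe the strategy's choices do not involve the parameters. The posterior is therefore that of the Gaussian model with the realized design held fixed, and the two arms are independent under it.

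Let arm $a$ contain $n_a$ units. Let $v_a$ be the minimum of

$$|w|^2+\gamma^2E_g\Big(\sum_iw_ig(X_i)\Big)^2$$

over weights on that arm that sum to one, with $v_a=\infty$ for an empty arm. The posterior mean is linear, so the posterior variance of $\mu_a$ is

$$\min_t\{t^2v_a+n^4(1-t)^2\}=(v_a^{-1}+n^{-4})^{-1}.$$

2. *The Bayes risk.* We always have $v_a^{-1}\le n_a$. Let $\mathcal G$ be the event in the third assumption, and put $\beta=\min\{1,c_1\gamma^2/2\}$. The larger arm has $n_a\ge n/2$. On $\mathcal G$, it satisfies

$$v_a\ge\min\Big\{\frac4n,\ \frac1{n_a}+\frac{c_1\gamma^2}n\Big\}\ge\frac{1+\beta}{n_a},\qquad\text{so}\qquad v_a^{-1}\le n_a-\frac{n\beta}4 .$$

By the harmonic mean inequality, the posterior variance of $\theta$ is at least

$$\frac{4}{n-n\beta\mathbf 1_{\mathcal G}/4+2n^{-4}}.$$

Thus $n$ times the Bayes risk of any strategy is at least $4+\beta/2-8n^{-5}$.

3. *Restriction to the class.* Gaussian concentration gives $P(\|g\|_{L^2}>2)\le e^{-n/2}$. Hence $m_0,m_1\in\mathcal H_{d,s}$ and $|\theta|\le n^3$, except with probability $4e^{-n/2}$.

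Given a strategy, clip its estimator to $[-n^3,n^3]$. Outside the exceptional event, clipping does not increase the error. By Cauchy–Schwarz, the exceptional event contributes at most $Cn^6e^{-n/4}$ to the Bayes risk. Therefore

$$R_s\ge\beta/2-8n^{-5}-Cn^7e^{-n/4}.$$

Since $L^{-2s}\ge n^{-2}$, the last two terms are negligible for large $n$. ∎

### C.2 No subsample is balanced

We use two inequalities of Rudelson and Vershynin [2013, Theorem 2.1 and Corollary 2.4]. For a matrix $B$, a vector $\epsilon$ of independent fair signs, and any vector $z$,

$$P\big(|B\epsilon|>\|B\|_{\rm HS}+x\big)\le2e^{-cx^2/\|B\|_{\rm op}^2},\tag{6}$$

$$P\big(|B\epsilon-z|<\tfrac12\|B\|_{\rm HS}\big)\le2e^{-c\|B\|_{\rm HS}^2/\|B\|_{\rm op}^2}.\tag{7}$$

For a large absolute constant $A_1$, define

$$D=\lfloor d/2\rfloor,\qquad L=\Big\lceil\frac{\sqrt{A_1n\log K}}{d}\Big\rceil,\qquad\psi_b(x)=\sin(2\pi Lx)\,\mathbf 1\{b-1\le Lx<b\}.$$

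Let $U_i=(\psi_b(X_{ij}))_{j\le D,\,b\le L}\in\mathbb R^{DL}$, so that $|U_i|^2\le D$. A *cell* is a pair $(l,b)$ with $D<l\le2D$ and $b\le L$. Put

$$Z_{lb}(w)=\sum_iw_i\psi_b(X_{il})U_i,\qquad\mathcal Q(w)=\sum_{(l,b)}|Z_{lb}(w)|^2 .$$

**Lemma 5 (Uniform imbalance).** There are absolute constants $A_1,C_0,n_0,c$ such that the following holds for $n\ge n_0$ and $d\ge C_0\log N$. With probability at least $1/2$,

$$\mathcal Q(w)\ge cD^2/n\quad\text{for every }w\in\mathcal W.$$

*Proof.* We choose $A_1$ first, then $C_0\ge A_1$, and then $n_0$. These choices give $L\le2\sqrt n$. Put

$$\rho=\big\lfloor\min\{DL,n/L\}/800\big\rfloor,$$

which exceeds any fixed constant when $n_0$ is large. The constants $c,c_2,c_3,c_4$ below do not depend on $A_1$ or $C_0$. Given the interval containing $X_{ij}$ and the value $|\sin(2\pi LX_{ij})|$, the sign of the sine is fair.

1. *Distance from a fixed subspace.* Let $\mathsf E$ be a subspace of dimension at most $DL/100$, with projection $\mathsf P$. By Hoeffding's inequality, $|U_1|^2\ge D/4$ except with probability $e^{-cD}$.

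The average of $|\mathsf PU_1|^2$ over the signs is a sum of $D$ independent variables in $[0,1]$. Its mean is at most $\operatorname{tr}\mathsf P/L\le D/100$, so it is at most $D/25$ except with probability $e^{-cD}$. On that event, (6) gives $|\mathsf PU_1|\le2\sqrt D/5$ except with probability $2e^{-cD}$. Hence

$$P\big(\operatorname{dist}(U_1,\mathsf E)<\sqrt D/10\big)\le4e^{-cD}.$$

2. *No subset lies near a small subspace.* List a set of $8\rho$ candidates in index order. Call $U_i$ good if its distance from the span of its predecessors is at least $\sqrt D/10$. By step 1, some set has fewer than $4\rho$ good vectors with probability at most

$$(2N)^{8\rho}(4e^{-cD})^{4\rho}\le1/6.$$

Let $\mathcal E_1$ be the complementary event. On it, take $4\rho$ good vectors from any such set, and let $s_1\ge s_2\ge\cdots$ be their singular values. Then

$$\prod_{i\le4\rho}s_i^2\ge(D/100)^{4\rho},\qquad\sum_is_i^2\le4\rho D.$$

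The arithmetic–geometric mean inequality gives $\prod_{i\le\rho}s_i^2\le(4D)^\rho$. A second application gives $\sum_{i>\rho}s_i^2\ge c\rho D$. Splitting a larger set into sets of size $8\rho$, we obtain on $\mathcal E_1$

$$\sum_{i\in I}\operatorname{dist}(U_i,\mathsf E)^2\ge c_2|I|D\qquad\text{whenever }|I|\ge8\rho,\ \dim\mathsf E\le\rho.\tag{8}$$

3. *Every large subset fills many cells.* Put $n_1=\lceil n/16\rceil$. Call unit $i$ visible in $(l,b)$ if $|\psi_b(X_{il})|\ge1/2$, an event of probability $2/(3L)$. For a set $I$ of size $n_1$, call a cell full if it contains at least $n_1/(4L)$ visible units of $I$.

Suppose that coordinate $l$ has fewer than $L/12$ full cells. Then at most $n_1/4$ units of $I$ are visible outside some set of at most $L/12$ cells. For a fixed set, each unit is visible outside it with probability greater than $1/2$. The supposition therefore has probability at most $2^Le^{-n_1/8}\le e^{-n/200}$.

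The coordinates are independent. The probability that this happens in at least $D/2$ coordinates for some $I$ is at most

$$(16eK)^{n_1}2^De^{-nD/400}\le1/6.$$

On the complementary event $\mathcal E_2$, every $I$ of size $n_1$ has at least $DL/24$ full cells.

4. *One weight vector.* Fix $w$ with $w_i\ge1/(4n)$ on a set $I$ of size $n_1$. Condition on all $U_i$ and, for $l>D$, on the intervals containing $X_{il}$ and the values $|\sin(2\pi LX_{il})|$. This determines $\mathcal E_1$ and $\mathcal E_2$; assume that both hold. The sums $Z_{lb}(w)$ are now independent.

Consider a full cell, and let $I'$ be its visible units in $I$. Then $|I'|\ge n/(64L)\ge8\rho$. Given the signs outside $I'$, we have $Z_{lb}=B\epsilon-z$. The columns of $B$ are the vectors $U_i$, $i\in I'$, multiplied by numbers at least $1/(8n)$. By (8),

$$\sum_{i>\rho}s_i(B)^2\ge\frac{4c_3D}{nL}=:\rho\lambda^2 .$$

Multiply $B$ on the left by a contraction that replaces each singular value by $\min\{s_i(B),\lambda\}$. The result has operator norm at most $\lambda$. Its squared Hilbert–Schmidt norm is at least $\rho\lambda^2$: use the first $\rho$ singular values if $s_\rho(B)\ge\lambda$, and the others if not. By (7),

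$$P\big(|Z_{lb}|^2<c_3D/(nL)\big)\le2e^{-c\rho}.$$

Put $c_4=c_3/48$. If $\mathcal Q(w)<c_4D^2/n$, this event occurs in at least half of the full cells. Since $\rho$ is large,

$$P\big(\mathcal Q(w)<c_4D^2/n,\ \mathcal E_1,\ \mathcal E_2\big)\le e^{-c\rho DL}\le e^{-c\min\{d^2L^2,\,nd\}}\le e^{-cA_1n\log K}.\tag{9}$$

5. *All weight vectors.* Let $w\in\mathcal W$. Its entries of size at least $1/(2n)$ and positive sign sum to at least $1/2$. By Cauchy–Schwarz, there are at least $n_1$ of them.

Put $\tau=\min\{1/4,\sqrt{c_4}/2\}$. Round the entries of $w$ independently and without bias to adjacent multiples of $\tau/n$. Each diagonal coefficient of the quadratic form $\mathcal Q$ is at most $D^2$, so some rounding $w'$ satisfies

$$\mathcal Q(w-w')\le\tau^2D^2/n\le c_4D^2/(4n).$$

This $w'$ has at most $n$ nonzero entries, has $\|w'\|_1\le3$, and has at least $n_1$ entries that are at least $1/(4n)$. The number of such lattice vectors is at most $\binom NnC^n\le e^{Cn\log K}$.

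For large $A_1$, the bounds (9) sum to at most $1/6$ over these vectors. With probability at least $1/2$, all of them therefore satisfy $\mathcal Q(w')\ge c_4D^2/n$. The triangle inequality for $\sqrt{\mathcal Q}$ gives $\mathcal Q(w)\ge c_4D^2/(4n)$. ∎

## D Proofs of the main results

*Proof of Theorem 2.*

1. *Spectral transfer.* We use the shift argument of [S]. Within an arm, the $W_i$ are independent, uniform, and independent of $\Theta$. Enrollment depends only on the $W_i$ and fresh randomness, and $X_i=\operatorname{fold}(W_i-\Theta)$. Every enrolled covariate $X_{(t)}$ is therefore uniform, and $\widehat\theta$ is unbiased. For $m\in\mathcal H_{d,s}$, Parseval's identity in $\Theta$ gives

$$E\Big(\sum_tm(X_{(t)})\Big)^2=\sum_\omega|\widehat F(\omega)|^2\,E\Big|\sum_te_\omega(W_{(t)})\Big|^2.\tag{10}$$

2. *Summation.* Put $s'=\min\{2s,1\}$, and recall that $\min\{1,x\}\le x^\gamma$ for $0<\gamma\le1$. By Lemma 3, the last expectation in (10) is at most $Cn$. It is also at most

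$$Cn\Big\{\Big(\frac{d^2}{nk}\Big)^s+\Big(\frac{d\log n}n\Big)^{s'}\Big\}\|\omega\|_\infty^{2s}.$$

Lemma 1 sums either bound.

3. *Variance.* Enrollment does not use outcomes, the arms are independent given the treatment coin, and the enrolled covariates are uniform. Hence

$$n\operatorname{Var}\widehat\theta=2\sum_aE\operatorname{Var}(Y(a)\mid X)+\frac4n\sum_aE\Big(\sum_tm_a(X_{(t)})\Big)^2.\tag{11}$$

Together with step 2, this proves the theorem. ∎

*Proof of Theorem 1.*

1. *Lower bound.* Use the notation of Lemma 5. With independent standard normal coefficients, put

$$g(x)=\frac1D\sum_{j\le D<l\le2D}\ \sum_{b,b'\le L}G_{jlbb'}\,\psi_b(x_j)\psi_{b'}(x_l).$$

The covariance of $g$ has $D^2L^2$ nonzero eigenvalues, each equal to $1/(4D^2L^2)\le1/n$.

Each pair component $g_{jl}$, extended by zero, lies in $H^1(\mathbb R^2)$ and satisfies $\|\nabla g_{jl}\|_{L^2}^2=8\pi^2L^2\|g_{jl}\|_{L^2}^2$. Jensen's inequality in the frequency domain then gives $\|g\|_s^2\le41L^{2s}\|g\|_{L^2}^2$.

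Finally, $E_g(\sum_iw_ig(X_i))^2=\mathcal Q(w)/D^2$. Lemmas 4 and 5 give $R_s\ge cL^{-2s}\ge ca_s$.

2. *Upper bound.* For large $C_0$, we have $d\ge\log n$ and $k=\lfloor\log_2K\rfloor\ge\frac12\log K$. Put $x=d^2/(n\log K)$. If $x\ge1$, use the constant bound of Theorem 2. Otherwise it suffices to show that $(d\log n/n)^{s'}\le x^s$.

Under condition 1, this follows from $d\log n/n\le x<1$ and $s'\ge s$. Under condition 2, we have $d\log^2n\le n$ and $(d/n)^{1-s}\log n\le1$. The first inequality for $s\le1/2$, and the second for $s>1/2$, give $(d\log n/n)^{s'}\le(d/n)^s$. This is at most $x^s$ because $\log K\le d$. ∎

*Proof of Theorem 3.*

1. *Lower bound.* Let $\Omega\subset\mathbb Z^d$ have $M\ge2n$ elements. Suppose that their differences have at most two nonzero coordinates, each of modulus at most $L$. Let $g$ be the real Gaussian field with covariance

$$\frac1{M^2}\sum_{\substack{\omega,\omega'\in\Omega\\\omega\ne\omega'}}e_{\omega-\omega'}(x-x')=\Big|\frac1M\sum_{\omega\in\Omega}e_\omega(x-x')\Big|^2-\frac1M .$$

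This covariance has trace at most $1$ and eigenvalues at most $1/M$.

The components of $g$ are trigonometric polynomials of degree at most $L$. Multiply the periodic extension of each by a fixed Lipschitz cutoff. The resulting $L^2$ and $H^1$ norms are at most $C$ and $CL$ times the original $L^2$ norm. Hölder's inequality gives $\|g\|_s^2\le CL^{2s}\|g\|_{L^2}^2$.

For $w\in\mathcal W$, put $y_i=(e_\omega(X_i))_{\omega\in\Omega}$ and $G=M^{-1}\sum_iw_iy_iy_i^*$. This Hermitian matrix has trace one and rank at most $n$. For every pool, it follows that

$$E_g\Big(\sum_iw_ig(X_i)\Big)^2=\|G\|_{\rm HS}^2-\frac1M\ge\frac1n-\frac1M\ge\frac1{2n}.$$

Lemma 4 gives $R_s\ge cL^{-2s}$ whenever $L\le n$.

We apply this twice. First, let $\Omega$ consist of the vectors with a single nonzero coordinate, lying in $\{1,\dots,L\}$, where $L=\lceil2n/d\rceil$. Second, let $\Omega=\{1,\dots,L\}^2\times\{0\}^{d-2}$, where $L=\lceil\sqrt{2n}\rceil$. The two bounds together give $R_s\ge cb_s$.

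2. *An orthogonal array.* Let $n$ be a power of two and $K\ge n^d$. If $T<d$, then $b_s\ge1/4$, and enrolling fixed candidates suffices. Otherwise let $L=2^q$ be the largest power of two with $L\le\min\{T/d,\sqrt T\}$.

Let $\mathbb F$ be the field with $T/L$ elements. Choose distinct $\lambda_1,\dots,\lambda_d\in\mathbb F$ and a surjective $\mathbb F_2$-linear map $\phi:\mathbb F\to\mathbb F_2^q$. Index the $T$ runs by $(z,z')\in\mathbb F_2^q\times\mathbb F$. Give coordinate $j$ the level $z+\phi(\lambda_jz')+u_j$, where the shifts $u_j\in\mathbb F_2^q$ are independent and uniform.

Identify the levels with the $L$ equal subintervals of $[0,1]$. Each run then specifies a uniformly distributed box. In any two coordinates, every pair of levels occurs equally often.

3. *Enrollment.* Give each run its own batch of $K$ candidates. Enroll the first of its initial $K-1$ candidates that lies in its box, or the last candidate if there is none. Since $L\le\sqrt n$, the second case has probability $\varepsilon_0=(1-L^{-d})^{K-1}\le1/n$.

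Let $\bar m$ be the average of $m$ over each box. The values of $\bar m$ sum to zero over the runs. Given the boxes, the variables $m(X_{(t)})$ are independent, and their means are $1-\varepsilon_0$ times these values. Therefore

$$E\Big(\sum_tm(X_{(t)})\Big)^2\le T\big(\|m-\bar m\|_{L^2}^2+2\varepsilon_0\big).$$

4. *Approximation.* Split the reflected spectrum at $\|\omega\|_\infty=L$. By Lemma 1, the high part has squared norm at most $L^{-2s}$. The Poincaré constant of a cube of side $1/L$ is $(\pi L)^{-2}$ in every dimension. The low part therefore has squared approximation error at most

$$L^{-2}\sum_{\|\omega\|_\infty\le L}|\omega|^2|\widehat F(\omega)|^2\le2L^{-2s}.$$

Thus $\|m-\bar m\|_{L^2}^2\le6L^{-2s}$. Run the construction independently in each arm. Since $L\ge\frac12\min\{T/d,\sqrt T\}$, identity (11) gives $R_s\le Cb_s$. ∎

*Proof of Corollary 1.* If $R_s\to0$, Theorem 3 forces $d=o(n)$. Suppose also that $d^2\ge\varepsilon n\log K$ along a subsequence. There $\log K\le d^2/(\varepsilon n)=o(d)$ and $\log n=o(d)$. The lower bound of Theorem 1 then keeps $R_s$ away from zero, a contradiction.

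Conversely, let $d=o(n/\log n)$ and $d^2=o(n\log K)$. Append independent uniform coordinates until the dimension is $d'=\max\{d,\lceil\log n\rceil\}$. In that dimension,

$$\frac{d'^2}{nk}\le\frac{2d'^2}{n\log K}+\frac{d'}n\to0,\qquad\frac{d'\log n}n\to0.$$

Theorem 2 gives $\limsup R_s\le0$, and Theorem 3 gives $R_s\ge0$ for large $n$. ∎

## References

[S] The source manuscript, on the finite-sample minimax excess variance of Horvitz–Thompson estimation over the pooled order-two Sobolev class.

Azar, Y., Broder, A., Karlin, A., and Upfal, E. (1999). Balanced allocations. *SIAM J. Comput.* 29.

Bansal, N. and Jiang, H. (2025). Quasi-Monte Carlo beyond Hardy–Krause. *SODA*.

Blei, R. (1977). A uniformity property for Λ(2) sets and Grothendieck's inequality. *Symposia Mathematica* 22.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

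Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.

Dwivedi, R., Feldheim, O., Gurel-Gurevich, O., and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields* 174.

Fengler, A. and Jung, P. (2019). On the restricted isometry property of centered self Khatri-Rao products. arXiv:1905.09245.

Harshaw, C., Sävje, F., Spielman, D., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.* 119.

Krieg, D., Novak, E., and Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.* 91.

Livshyts, G. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J. Anal. Math.* 145.

Owen, A. (1992). Orthogonal arrays for computer experiments, integration and visualization. *Statist. Sinica* 2.

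Rao, C. R. (1947). Factorial experiments derivable from combinatorial arrangements of arrays. *Suppl. J. Roy. Statist. Soc.* 9.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Salem, R. and Zygmund, A. (1947). On lacunary trigonometric series. *Proc. Natl. Acad. Sci.* 33.

Sudijono, T., Dobriban, E., and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Tian, P., Ren, J., and Ma, Y. (2026). Balancing covariates in survey experiments. arXiv:2602.07390.

Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.

Venkataramanan, R., Sarkar, T., and Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory* 60.

Wang, H., Yang, M., and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *J. Amer. Statist. Assoc.* 114.

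Wang, L., Elmstedt, J., Wong, W. K., and Xu, H. (2021). Orthogonal subsampling for big data linear regression. *Ann. Appl. Stat.* 15.

Welch, L. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20.
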